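\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\alg}{\textsf{CBwK-LP-UCB}}
\newcommand{\OPT}{\mathit{OPT}_{LP}}
\newcommand{\REW}{\mathit{REW}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Budgeted Combinatorial Multi-Armed Bandits:\\ A Short Regret Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the algorithm \alg\ of Das, Jain and Gujar, which pulls a subset of arms in each round under one overall budget. Their main theorem bounds its regret for a specific learning rate $\epsilon$. We show that the theorem is false as printed: on a three-arm instance the regret is $\Omega(\sqrt{T}\log T)$, while the theorem promises $O(\sqrt{T\log T})$. Only the value of $\epsilon$ has to change. For an adjusted value, we prove the full claimed bound, for the same algorithm and on every instance. The proof is a short exchange argument, and its only outside ingredient is Bernstein's inequality. For the printed $\epsilon$, the same proof gives the bound up to logarithmic factors.
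\end{abstract}

\section{Introduction}

In a stochastic Multi-Armed Bandit (MAB) problem, a learner pulls arms with unknown reward distributions and has to earn while it learns. In \emph{Combinatorial Bandits with a Knapsack constraint} (CBwK), it may pull any subset of $n$ arms in each of $T$ rounds, and every pull is paid for out of one budget $B$. An example is a requester who hires a team of crowd workers for each of $T$ tasks. Money spent on a weak worker today is not available for a strong worker tomorrow.

Das, Jain and Gujar \cite{DJG} designed \alg\ for this problem. It has a parameter $\epsilon$. Let $B'=\min(B,T)$, let $\OPT$ be the value of the LP relaxation, and let $\REW$ be the expected reward of the algorithm. Their main result \cite[Theorem~4]{DJG} states that for $\epsilon=\epsilon_0:=\sqrt{\ln(n+1)/B'}$,
\begin{equation}\label{eq:claim}
\OPT-\REW\le O\Big(\sqrt{\log(n^2T)}\Big)\Big(\sqrt{n\,\OPT}+\OPT\sqrt{n/B'}\Big)+O(n)\log(n^2T)\log T .
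\end{equation}
Their argument reduces the problem to single-pull Bandits with Knapsacks (BwK) and follows the primal--dual analysis of \cite{BKS}. We argue directly. We start from an optimal allocation and give up a piece of it in each round, so that the algorithm can still afford the rest. The arms pulled in that round pay for the piece.

\subsection{Contribution}

\begin{enumerate}
\item We give a short, self-contained proof of \eqref{eq:claim} for \alg\ with an adjusted $\epsilon$, which is computed from known quantities (Theorem~\ref{th:main}). There is no restriction on $n$, $B$, the costs or the means.
\item We show that \eqref{eq:claim} is false for $\epsilon=\epsilon_0$ (Theorem~\ref{th:counter}). So we do not prove the statement exactly as printed, and some correction to it is unavoidable.
\item For $\epsilon=\epsilon_0$, our proof gives \eqref{eq:claim} up to factors logarithmic in $n$, $T$ and the inverse of the smallest positive cost. It gives \eqref{eq:claim} itself once $n$ is at least polylogarithmic in these quantities (Remark~1).
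\end{enumerate}

\section{Related Work}

Badanidiyuru, Kleinberg and Slivkins \cite{BKS} introduced BwK and the algorithm PrimalDualBwK, on which \alg\ is modelled. The confidence radius comes from \cite{KSU,BDKS}, and our summation of radii in Section~\ref{ssec:stoch} is the standard one, as in \cite{BKS}. Agrawal and Devanur \cite{AD} gave a simpler BwK algorithm, which solves an optimistic LP in each round. Sankararaman and Slivkins \cite{SS} extended it to semi-bandits by randomized rounding. Their bound has an additional term of order $\sqrt{nT}$ and needs $B$ to be at least of that order. These analyses concern other algorithms. We know of no analysis of \alg\ besides \cite{DJG}, and of no earlier correction to it.

Several ideas close to ours are known. Tran-Thanh et al.\ \cite{TCRJ} rank arms by upper confidence bound (UCB) per unit cost. Wu et al.\ \cite{WSLJ} combine UCBs with an LP that is re-solved for the remaining budget. Kveton et al.\ \cite{KWAEE} analyse an optimistic greedy rule by exchanges. Our plan of making the benchmark follow the algorithm's budget, and paying for each adjustment, is a form of the \emph{compensated coupling} of Vera and Banerjee \cite{VB}. What we add is an adjustment suited to this algorithm, the treatment of its weights, and the counterexample.

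\section{Preliminaries}

The set of arms is $\N=\{1,\dots,n\}$. Arm $i$ has a known cost $c_i\in[0,1]$, and its pulls give i.i.d.\ rewards in $[0,1]$ with unknown mean $\mu_i$. In round $t=1,\dots,T$, where $T\ge2$, the algorithm pulls a super-arm $S_t\subseteq\N$ and sees the reward of each member. The other arms are \emph{skipped}. The total cost may not exceed $B>0$.

We write $c(S)=\sum_{i\in S}c_i$, and likewise for other vectors. Inequalities and minima of vectors are coordinatewise. Let $N_i(t)$ count the pulls of arm $i$ in rounds $1,\dots,t$. At the start of round $t$, let $B_t$ be the remaining budget and $h_t=T-t+1$ the number of remaining rounds. Put $b=B/T$, and let $c_{\min}$ be the smallest positive cost (or $1$ if there is none).

The \emph{regret} is $\OPT-\REW$, where
\[
\OPT=\max\{\mu\cdot\zeta:\ \zeta\in[0,T]^n,\ c\cdot\zeta\le B\},\qquad
\REW=\mathbb{E}[R],\qquad R=\sum_i\mu_iN_i(T).
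\]
The pull counts of any algorithm are feasible for this LP, so $0\le R\le\OPT\le nT$. In particular, our upper bounds also hold against an optimal algorithm.

\section{The Approach}

\subsection{\alg}

The algorithm \cite[Algorithm~3]{DJG} keeps a weight $v(i)$ for each arm and a weight $v(n+1)$ for the budget. It pulls every arm in round~1 and enters round~2 with all weights equal to $1$. In each round $t\ge2$ it does the following.
\begin{enumerate}
\item For each arm $i$, with $N=N_i(t-1)$ and empirical mean $\hat\mu_i$, compute
\[
u_{t,i}=\min\Big\{1,\ \hat\mu_i+\sqrt{L\hat\mu_i/N}+L/N\Big\},\qquad
\mathit{EstCost}_i=\frac{B'}{T}\,v(i)+\frac{c_iB'}{B}\,v(n+1).
\]
\item Rank the arms by decreasing $u_{t,i}/\mathit{EstCost}_i$, breaking ties arbitrarily.
\item Pull arm $i$ if and only if $c_i+h_t\,c(\{\text{arms ranked above }i\})\le B_t$.
\item For each pulled arm $i$, multiply $v(i)$ by $(1+\epsilon)^{B'/T}$ and $v(n+1)$ by $(1+\epsilon)^{c_iB'/B}$.
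\end{enumerate}
Step~3 is the rule that \cite{DJG} states in words. The UCB in Step~1 uses their confidence radius, with $L$ for their $C_{rad}=\Theta(\log(n^2T))$. We take its unspecified constant large enough that $L\ge32\ln(2nT)$.

Let $w_{t,i}=v(i)/v(n+1)$ at the start of round $t$. After cancelling a common factor, Step~2 ranks the arms by the \emph{ratio}
\[
\frac{u_{t,i}}{c_i+b\,w_{t,i}} .
\]
So the only effect of the weights is to add a \emph{surcharge} $b\,w_{t,i}$ to the cost of arm $i$.

\subsection{Differences with the Earlier Analysis}

The analysis in \cite{DJG} uses the regret bound for multiplicative weights and an error lemma imported from \cite{BKS}. It also treats $S_t$ as a mixture of arms of maximum ratio (in the proof of Lemma~7 there, and again in the stochastic case). This is valid for a single pull, but it fails when $S_t$ contains arms with different ratios.

We use neither imported result. Step~3 already enforces the budget, so all we need from the weights is that the surcharges become negligible. This can be read off their exponents.

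\section{Regret Analysis of \alg}

Put $H=1+\ln T$, $\Lambda=\ln(n^2T/c_{\min})$ and $q=\Lambda/\ln(1+\epsilon)$.

\begin{Theorem}\label{th:main}
For every $\epsilon>0$, \alg\ satisfies
\begin{equation}\label{eq:main}
\OPT-\REW\le 6\sqrt{nL\,\OPT}+4nLH+(H+3)\,\frac{q+3n}{B'}\,\OPT .
\end{equation}
In particular, the bound \eqref{eq:claim} holds whenever $\epsilon$ is chosen so that
\begin{equation}\label{eq:eps}
\ln(1+\epsilon)\ge\Lambda\sqrt{\frac{\ln T}{nB'}} .
\end{equation}
\end{Theorem}

\noindent\emph{Overview.} Section~\ref{ssec:det} shows that the UCBs of the pulled arms add up to almost $\OPT$. Section~\ref{ssec:stoch} shows that their sum exceeds $R$ by little.

Two cases are immediate. If $B<n$, the last term of \eqref{eq:main} is at least $\OPT$, so the bound holds however round~1 is cut short. If $B\ge Tc(\N)$, Step~3 pulls every arm in every round and the regret is zero. In proving \eqref{eq:main} we therefore assume
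\[
B\ge n\qquad\text{and}\qquad b<c(\N)\le n .
\]

\subsection{Deterministic Analysis}\label{ssec:det}

Fix a round $t\ge2$, and drop the subscript $t$ from $h$, $S$, $u$ and $w$. Let $P$ be the longest initial segment of the ranking with $h\,c(P)\le B_t$. If $P=\N$, then $S=\N$ and we put $\rho=0$. Otherwise let $k$ be the next arm and $\rho$ its ratio, and note that $c_k>0$ and $\rho c_k\le1$. Step~3 pulls all of $P$ and nothing below $k$, and it pulls $k$ exactly when $c_k+h\,c(P)\le B_t$. Hence
\begin{align}
&B_{t+1}\ge(h-1)\,c(P), && B_t< h\,c(S)+c_k\quad\text{if }P\ne\N, \label{eq:budget}\\
&\rho\le1/c_{\min}, && \rho B_t/h\le\rho\,c(S)+1/h, \label{eq:rho}\\
&u_i\ge\rho c_i\quad\text{for }i\in S, && u_i\le\rho c_i+\rho\,b\,w_i\quad\text{for }i\notin P. \label{eq:rank}
\end{align}

Let $m=\lceil(q+2n)T/B'\rceil$. The surcharge of an arm is negligible once the arm is $m$ rounds behind, or the spending is $m$ rounds ahead.

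\begin{Lemma}\label{lem:surcharge}
If arm $i$ was skipped at least $m$ times before round $t$, or if $B_{t+1}<(h-m)b$, then $\rho\,b\,w_i\le1/(nT)$.
\end{Lemma}

\begin{proof}
First, $B_t-1\le h_tb$ for all $t$. This holds for $t=1$. If it holds for $t$, then $c(S_t)\ge(B_t-1)/h_t$, by $c(\N)>b$ when $S_t=\N$ and by \eqref{eq:budget} otherwise. So $B_{t+1}-1\le(1-1/h_t)(B_t-1)\le h_{t+1}b$.

Suppose arm $i$ was skipped $s$ times before round $t$. By Step~4 and $B_2\ge Tb-n$,
\[
w_i=(1+\epsilon)^{-\ell B'/T},\qquad\text{where}\quad
\ell=\frac{B_2-B_t}{b}-(t-2-s)\ \ge\ s+h-\frac{B_t+n}{b}.
\]
Under the first hypothesis, $s\ge m$ and $B_t\le hb+n$. Under the second, $B_t\le(h-m)b+n$. Either way $\ell\ge m-2n/b\ge qT/B'$, so $w_i\le(1+\epsilon)^{-q}=c_{\min}/(n^2T)$. Finally, $\rho b\le n/c_{\min}$.
\end{proof}

\begin{Lemma}\label{lem:exchange}
If $u_t\ge\mu$ for all $t\ge2$, then
\[
\OPT-\sum_{t=2}^Tu_t(S_t)\le H+1+(H+3)\frac mT\,\OPT .
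\]
\end{Lemma}

\begin{proof}
Assume $m\le T-2$, as otherwise the right side exceeds $\OPT$. Let $Ty$ be an optimal LP solution, so that $y\in[0,1]^n$, $c\cdot y\le b$ and $\mu\cdot y=\OPT/T$. We maintain an allocation $x_t$ with
\[
0\le x_t\le(h_t-m)\,y\qquad\text{and}\qquad c\cdot x_t\le B_t .
\]
We start from $x_2=(T-1-m)y$, which costs at most $B-mb\le B-n\le B_2$.

In round $t=2,\dots,T-m$ we remove a piece $r$ from $x_t$. First set $r=x_t/h$. If $c\cdot(x_t-r)>B_{t+1}$, \emph{enlarge} the coordinates of $r$ outside $P$, keeping $r\le x_t$, until $c\cdot(x_t-r)=B_{t+1}$. This is possible because the part of $x_t-r$ in $P$ costs at most $(h-1)c(P)\le B_{t+1}$. Then put
\[
x_{t+1}=\min\{x_t-r,\ (h-m-1)y\}.
\]
Since $x_t-r\le(1-\frac1h)(h-m)y=(h-m-1+\frac mh)y$, we have
\begin{equation}\label{eq:cap}
\mu\cdot(x_t-x_{t+1})\le\mu\cdot r+\frac mh\,\mu\cdot y .
\end{equation}

We bound $\mu\cdot r=\rho\,c\cdot r+\sum_i(\mu_i-\rho c_i)r_i$ in two parts. The cost $c\cdot r$ is at most $c(S)$ if $r$ was enlarged, and at most $B_t/h$ if not. So by \eqref{eq:rho},
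\begin{equation}\label{eq:cost}
\rho\,c\cdot r\le\rho\,c(S)+1/h .
\end{equation}
Next, let $e_{t,i}=1$ if $t$ is one of the first $m$ rounds in which arm $i$ is skipped, and $e_{t,i}=0$ otherwise. We claim that
\begin{equation}\label{eq:arm}
(\mu_i-\rho c_i)\,r_i\le(u_i-\rho c_i)\one[i\in S]+e_{t,i}\,\mu_iy_i+\frac{r_i}{nT}.
\end{equation}
The three terms on the right are nonnegative by \eqref{eq:rank}, and in each case one of them suffices.
\begin{itemize}
\item If $r_i$ was not enlarged and $i\in S$, use the first, as $r_i\le1$ and $\mu_i\le u_i$.
\item If $r_i$ was not enlarged and $e_{t,i}=1$, use the second, as $r_i\le y_i$.
\item Otherwise $i\notin P$. Either $i$ has already been skipped $m$ times, or $r_i$ was enlarged, in which case $B_{t+1}<c\cdot x_t\le(h-m)b$. Use the third, by \eqref{eq:rank} and Lemma~\ref{lem:surcharge}.
\end{itemize}
When we combine \eqref{eq:cap}--\eqref{eq:arm}, the terms $\rho\,c(S)$ cancel:
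\[
\mu\cdot(x_t-x_{t+1})\le u_t(S_t)+\frac{1+m\,\mu\cdot y}{h_t}+\sum_ie_{t,i}\,\mu_iy_i+\frac{1}{nT}\sum_ir_i .
\]
Now sum over $t$. We have $x_{T-m+1}=0$, $\sum_t1/h_t\le H$ and $\sum_te_{t,i}\le m$, and the removed pieces add up to at most $x_2\in[0,T]^n$. Therefore
\[
(T-1-m)\,\mu\cdot y\le\sum_{t=2}^Tu_t(S_t)+H+(H+1)\,m\,\mu\cdot y+1 .
\]
The lemma follows from $\mu\cdot y=\OPT/T$ and $m\ge1$.
\end{proof}

\subsection{Stochastic Rewards}\label{ssec:stoch}

We use Bernstein's inequality \cite[Chapter~2]{BLM} in the following form. If $\hat p$ is the average of $N$ i.i.d.\ variables in $[0,1]$ with mean $p$, and $\gamma>0$, then $|\hat p-p|\le\sqrt{2p\gamma/N}+\gamma/N$ with probability at least $1-2e^{-\gamma}$.

\begin{Lemma}\label{lem:conf}
With probability at least $1-1/(nT)$, for all $i$ and all $t\ge2$, with $N=N_i(t-1)$,
\[
0\le u_{t,i}-\mu_i\le3\sqrt{L\mu_i/N}+3L/N .
\]
\end{Lemma}

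\begin{proof}
Apply the inequality with $\gamma=L/16$ to the first $N$ rewards of arm $i$, for every $i$ and every $N\le T$. The total failure probability is at most $2nTe^{-L/16}\le1/(nT)$. Outside this event, with $\sigma=\sqrt{L/N}$,
\[
|\hat\mu_i-\mu_i|\le\sigma\sqrt{\mu_i/8}+\sigma^2/16\le\frac\sigma2\max\Big\{\sqrt{\mu_i},\frac\sigma2\Big\}.
\]
Hence $|\sqrt{\hat\mu_i}-\sqrt{\mu_i}|\le\sigma/2$, since a larger gap, multiplied by $\sqrt{\hat\mu_i}+\sqrt{\mu_i}$, would exceed the right side. It follows that
\[
\mu_i\le\big(\sqrt{\hat\mu_i}+\sigma/2\big)^2\le\hat\mu_i+\sigma\sqrt{\hat\mu_i}+\sigma^2\le\big(\sqrt{\hat\mu_i}+\sigma\big)^2\le\big(\sqrt{\mu_i}+3\sigma/2\big)^2 .
\]
The middle expression, truncated at $1\ge\mu_i$, is $u_{t,i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
On the event of Lemma~\ref{lem:conf}, the Cauchy--Schwarz inequality and $R\le\OPT$ give
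\[
\sum_{t=2}^Tu_t(S_t)-R\le3\sum_i\sum_{N=1}^{N_i(T)}\Big(\sqrt{\frac{L\mu_i}{N}}+\frac LN\Big)
\le6\sum_i\sqrt{L\mu_iN_i(T)}+3nLH\le6\sqrt{nL\,\OPT}+3nLH .
\]
Add Lemma~\ref{lem:exchange} and use $m/T\le(q+3n)/B'$. The complementary event adds at most $1$ to the regret, and $H+2\le nLH$. This proves \eqref{eq:main}.

Now assume \eqref{eq:eps}, that is, $q\le\sqrt{nB'/\ln T}$, and put $a=n\ln T/B'$. If $a\le1$, the last term of \eqref{eq:main} is $O(\sqrt a+a)\OPT=O(\sqrt a)\OPT$. If $a>1$, the regret is at most $\OPT\le\sqrt a\,\OPT$. Either way \eqref{eq:claim} holds.
\end{proof}

\noindent\emph{Remark 1 (the printed parameter).} Let $\epsilon=\epsilon_0$. We may assume $B'\ge n$, as \eqref{eq:claim} is trivial otherwise. Then $\epsilon_0\le1$, so $\ln(1+\epsilon_0)\ge\epsilon_0/2$. Thus \eqref{eq:eps}, and with it \eqref{eq:claim}, holds whenever $n\ln(n+1)\ge4\Lambda^2\ln T$. For every $n$, the proof above gives \eqref{eq:claim} with one additional term,
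\[
O\bigg(\frac{\Lambda\ln T}{\sqrt{B'\ln(n+1)}}\,\OPT\bigg).
\]

\noindent\emph{Remark 2 (no weights).} One can also delete the weights and rank by $u_{t,i}/c_i$, with arms of cost zero first. Then $w=0$, Lemma~\ref{lem:surcharge} is trivial, and the rest of the proof applies with $q=0$. This version has no parameter $\epsilon$ and satisfies \eqref{eq:claim} on every instance.

\section{A Counterexample for the Printed Parameter}

With $\epsilon=\epsilon_0$, the surcharge can hide a cheap, efficient arm for about $\sqrt T\log T$ rounds. Meanwhile, the money meant for that arm goes to an inefficient one.

\subsection{Set-up}

Let $n=3$ and $B=T$, with $T$ large. Then $b=1$, $B'=T$ and $\epsilon_0=\sqrt{(\ln4)/T}$. Put $\tau=\lfloor(\ln T)/(8\epsilon_0)\rfloor$ and $\delta=4\tau/T$. Rewards are deterministic, with the following values.
\begin{center}
\begin{tabular}{lccc}
\toprule
Arm $i$ & 1 & 2 & 3\\
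\midrule
Cost $c_i$ & $1-\delta$ & $\delta$ & $1$\\
Reward $\mu_i$ & $1-\delta$ & $\delta$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
Since $\mu\le c$, it is optimal to pull arms 1 and 2 in every round. So $\OPT=T$, and the right side of \eqref{eq:claim} is $O(\sqrt{T\log T})$.

\subsection{Analysis}

\begin{Theorem}\label{th:counter}
For all large $T$, \alg\ with $\epsilon=\epsilon_0$ has regret at least $\frac1{20}\sqrt T\ln T$ on this instance.
\end{Theorem}

\begin{proof}
Consider a round $t$ with $2\le t\le\tau$. The difference $B_t-h_tc_1$ equals $4\tau$ in round~1 and falls by at most $c(\N)=2$ per round, so it is still at least $2\tau\ge1$. Therefore Step~3 pulls whichever of arms 2 and 3 is ranked higher.

Each pull of arm 3 multiplies $v(3)$ and $v(4)$ by the same factor, so $w_{t,3}\le1$. Thus the ratio of arm 3 is at least $1/4$. At most $2\tau$ has been spent so far, so $w_{t,2}\ge(1+\epsilon_0)^{-2\tau}\ge T^{-1/4}$. If $N=N_2(t-1)\ge T^{1/3}$, the ratio of arm 2 is therefore at most
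\[
T^{1/4}\big(\delta+\sqrt{L\delta/N}+L/N\big)=O(T^{-1/12}\log T)<1/4 .
\]
Arm 2 is pulled whenever it is ranked above arm 3, so this happens in fewer than $T^{1/3}$ of these rounds. Counting round~1, we get $N_3(T)\ge\tau-T^{1/3}$. Finally,
\[
R=\sum_ic_iN_i(T)-\tfrac12N_3(T)\le T-\tfrac12\big(\tau-T^{1/3}\big),
\]
and the theorem follows because $16\sqrt{\ln4}<20$.
\end{proof}

\noindent\emph{Note.} The example does not depend on the conventions we fixed. Because of the margin $2\tau$, it does not matter whether the current round counts as remaining. Because $B=T$, the scaled and unscaled cost vectors of \cite{DJG} coincide. The proof works for any constant in $L$, and also when the algorithm is given the true means in place of the UCBs.

\section{Conclusion}

We proved the regret bound claimed in \cite{DJG} for \alg, with $\epsilon$ chosen as in \eqref{eq:eps}, by summing one exchange inequality over the rounds. We also showed that the printed value $\epsilon_0$ does not achieve this bound. On our three-arm instance, the two theorems place the regret for $\epsilon_0$ between $\Omega(\sqrt T\log T)$ and $O(\sqrt T\log^2T)$. We leave open the exact worst-case logarithmic factor for $\epsilon_0$.

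\end{document}
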